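# How many Fourier coefficients can a quantum model control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model with $L$ data-encoding layers on a $d$-dimensional Hilbert space has about $Ld^2$ parameters, and it can have far more frequencies. We study the largest $K$ such that one encoding gate, interleaved with arbitrary trainable unitaries, outputs exactly every real univariate Fourier series of degree $K$ that is bounded by one, using an observable of norm at most $R\ge1$. We show that $O\big(1+K/d^2+R^{-1}\sqrt{K\ln d/d}\big)$ layers suffice, with an explicit Hamiltonian that depends only on $d$. Hence $K=\Theta(Ld^2)$ once $L$ exceeds a constant and $R^2L\ge d\ln d$. In deep models, parameter counting is therefore tight up to a constant factor even for a fixed $\pm1$-valued observable. Conversely, $K=\Omega(Ld^2)$ forces $d/R^2$ to be at most polynomial in $L$. At every fixed depth $L\ge8$, degree $\Omega(d^2)$ is attainable if and only if $R=\Omega(\sqrt d)$. For shallow models with small $R$, the order of $K$ remains open.

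---

A parametrised quantum circuit that reads its input $x$ through gates $e^{-ixH}$ computes a Fourier-type sum in $x$ [1–3]. Schuld, Sweke and Meyer [1] used this fact to split expressivity into two questions: which frequencies are accessible, and how freely can their coefficients be set? For $L$ repetitions of a $d$-dimensional encoding gate they bounded the number of frequencies by $d^{2L}$. They also noted that free control over a series of degree $K$ requires at least $2K+1$ real parameters. Their universality theorem obtains such control from a single layer, by enlarging the Hilbert space and scaling the observable with its dimension.

How much control is available at a given width and depth? With arbitrary unitaries on a $d$-dimensional space, the parameter count allows a degree of order $Ld^2$. This is only a necessary condition. The output depends nonlinearly on the parameters, and all unwanted frequencies have to cancel. The wanted ones must also appear at full amplitude, since a large observable is expensive to estimate.

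In this paper we show that deep models meet the parameter count up to a constant factor, exactly and with the smallest possible observable norm. Let $K_R(L,d)$ be the largest degree up to which one encoding gives all real series bounded by one, with observables of norm at most $R$. For $L$ above an absolute constant we prove

$$
c\,\min\Big\{Ld^2,\ \frac{R^2L^2d}{\ln d}\Big\}\ \le\ K_R(L,d)\ \le\ Ld^2 . \tag{1}
$$

We also prove an upper bound that parameter counting does not see. It shows that with bounded $R$, a degree of order $Ld^2$ requires depth $d^{\Omega(1)}$.

Complete control was previously understood at two extremes. For one qubit, quantum signal processing gives degree $L$ at norm one [4–6]. For one layer and an unrestricted observable, the construction of Ref. [1] gives degree of order $d^2$ when the eigenvalues form a sparse ruler. Such large spectra are studied in Refs. [9–11]. Between the extremes, signal processing over larger unitary groups [7] still gains one degree per layer, and qudit models with equally spaced eigenvalues [8] have degree at most $L(d-1)$. Parallel signal processing [15] lowers the depth at the price of more measurements. Refs. [12–14] describe ways in which accessible coefficients can be small or dependent. We know of no earlier construction that reaches order $Ld^2$ as both $L$ and $d$ grow.

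Several of our ingredients are borrowed. We use the layer-stripping factorisation of signal processing [4, 6] and its nonlinear Plancherel identity [16]. Cutting a circuit into segments and amplifying each one comes from Hamiltonian simulation [17]. The step that compresses a segment into a constant number of layers combines the Marcus–Spielman–Srivastava theorem [19] with row sampling [20]. The variance calculation behind our upper bound resembles those used to simulate quantum queries classically [22].

Section I introduces the encoding and a convenient way of programming it. Section II treats constant depth and gives the upper bounds. Section III contains the main construction, and Section IV discusses its consequences. The longer proofs are in the appendices.

## I. Quantum models as products of monomial matrices

We use the univariate model of Ref. [1],

$$
f(x)=\langle0|U^\dagger(x)MU(x)|0\rangle,\qquad U(x)=W^{(L+1)}S(x)W^{(L)}\cdots S(x)W^{(1)}, \tag{2}
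$$

with $S(x)=e^{-ixH}$ and arbitrary unitaries $W^{(l)}$. Here $d\ge2$ is the dimension of the *whole* Hilbert space, ancillas included.

A *target of degree $K$* is a real function $g(x)=\sum_{|n|\le K}c_ne^{inx}$ with $|g|\le1$. For $R\ge1$, the *controllable degree* $K_R(L,d)$ is the largest $K$ with the following property: there is one Hamiltonian $H$ such that every target of degree $K$ equals (2) for some unitaries and some observable with $\|M\|\le R$. It is nondecreasing in $R$ and $d$. The single-qubit result [4–6] gives

$$
K_R(L,d)\ge K_1(L,2)\ge L, \tag{3}
$$

with $H=\operatorname{diag}(0,1)$ and $M=\operatorname{diag}(1,-1)$.

We write $z=e^{-ix}$. The norms $\|G\|_\infty$ and $\|G\|_2$ refer to the unit circle with its normalised measure. The letters $c,C$ denote positive absolute constants that may change from line to line.

By (3), our constructions only have to treat large $d$. For $d\ge1440$ put

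$$
w=\lfloor d/8\rfloor,\qquad q=\lfloor w/60\rfloor\ge3,
$$

and take

$$
H=\operatorname{diag}(1,w)\otimes\operatorname{diag}(-2w,-2w+1,\dots,2w-1), \tag{4}
$$

padded with zeros to dimension $d$. Both $w$ and $q$ are of order $d$.

A *monomial matrix* is a matrix $\operatorname{diag}(z^{n_1},z^{n_2},\dots)$ with integers $|n_j|\le w^2$. A *program* of length $\ell$ is a product

$$
V_\ell D_\ell(z)\cdots V_1D_1(z)V_0
$$

of constant unitaries $V_i$ and monomial matrices $D_i$. Its *width* is the size of these matrices. Products, direct sums and adjoints of programs are programs. The exponents in a program may depend on the target, and the first lemma shows that the fixed Hamiltonian (4) can supply them.

**Lemma 1.** *A program of width at most $w$ and length $\ell\ge1$ can be implemented on a subspace by the circuit (2), with the Hamiltonian (4) and any number $L\ge4\ell$ of layers.*

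*Proof.* Pad the program to width $w$. The trainable blocks can move the $w$ working basis states onto any $w$ distinct eigenvectors of $H$ and back. One layer can therefore apply $\operatorname{diag}(z^{r_j})$ or $\operatorname{diag}(z^{wr_j})$, for any distinct integers $r_j\in[-2w,2w-1]$.

Let $\alpha_1,\dots,\alpha_w\in[-w,w]$ be integers, not necessarily distinct. Choose $r_j\in[-w+1,w]$ one at a time, so that the $r_j$ are distinct and the $\alpha_j-r_j$ are distinct. This is possible because at most $2(w-1)$ of the $2w$ candidates are excluded. Two layers thus apply $\operatorname{diag}(z^{\alpha_j})$, or likewise $\operatorname{diag}(z^{w\alpha_j})$. Every allowed exponent equals $\alpha_j+w\beta_j$ with $0\le\alpha_j<w$ and $|\beta_j|\le w$, so four layers apply any monomial matrix.

Surplus layers cancel in pairs, with exponents $j-1$ and $1-j$. A single remaining layer with exponents $j-1$ is absorbed into one monomial matrix, by replacing $\alpha_j$ with $\alpha_j-(j-1)$. ∎

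Our building blocks are expressions

$$
G(z)=u^{T}D(z)\,A\,D'(z)\,v, \tag{5}
$$

where $u,v$ are constant vectors, $A$ is a constant matrix and $D,D'$ are monomial matrices. We say that $G$ has a *form of size $m$ and weight $\alpha$* if it can be written in this way with $A$ having at most $m$ rows and at most $m$ columns, and with $\|u\|\|A\|\|v\|\le\alpha$. One can always rescale so that $\|A\|\le1$ and $\|u\|,\|v\|\le\sqrt\alpha$. Taking direct sums then shows that sizes and weights add when polynomials are added.

**Lemma 2.** *Let $P(z)$ be a $2\times2$ matrix whose entries have forms of size $m$ and weight $\alpha$.*

*(a) For $0<t\le1/(2\alpha)$, some program of width $8m+4$ and length $2$ has upper left block $tP$.*

*(b) If $P(z)$ is unitary for all $|z|=1$, some program of the same width and length $O(1+\alpha)$ is block diagonal with upper left block $P$.*

*Proof.* Rescale the four forms as above and take their direct sum, with blocks indexed by the entries $(i,j)$. This gives $P=XDAD'Y$ with $\|A\|\le1$. Row $i$ of $X$ holds $u_{i1}^T$ and $u_{i2}^T$, and column $j$ of $Y$ holds $v_{1j}$ and $v_{2j}$. The two rows have disjoint supports, as do the two columns, so $\|X\|,\|Y\|\le\sqrt{2\alpha}$. Hence $tP$ has such an expression in which $X,A,Y$ are all contractions.

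Add two coordinates on which $A$ vanishes, and use them to extend $Y$ and $X^\dagger$ to isometries. Then double the dimension to dilate $A$ to a unitary. Extend $D,D'$ by ones and complete the two isometries to unitaries. This proves (a).

For (b), take $r=\lceil2\alpha\rceil$ and $t=\sin\frac{\pi}{4r+2}\le\frac1{2\alpha}$. Applying $r$ rounds of amplitude amplification (Fact 3 in Appendix A) turns the block $tP$ into $(-1)^rP$, and the sign can be removed. A unitary matrix with a unitary diagonal block is block diagonal. ∎

## II. The controllable degree of quantum models

### A. Eight layers reach degree of order $d^2$ at norm $\sqrt d$

The coefficients of a polynomial of degree $q^2$ fit into a matrix with about $q$ rows and $q$ columns. Written down in their natural order they give a form of weight $O(q\|G\|_2)$. Shifting each column by a suitable amount reduces the factor $q$ to $\sqrt q$, at the cost of a slightly stronger norm.

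Decompose $G(z)=\sum_{a=0}^{q-1}z^aG_a(z^q)$ and define

$$
\|G\|_*^2=\max_{|\zeta|=1}\sum_{a=0}^{q-1}|G_a(\zeta)|^2=\max_{|\zeta|=1}\ \frac1q\sum_{z^q=\zeta}|G(z)|^2 . \tag{6}
$$

Then $\|G\|_2\le\|G\|_*\le\|G\|_\infty$.

**Lemma 3.** *Every polynomial $G$ of degree at most $q^2$ has a form of size $2q$ and weight $4\sqrt q\,\|G\|_*$, with exponents of modulus at most $2q^2$.*

*Proof.* Assume $G\ne0$, and put

$$
v_a=\Big(\frac1q+\frac{\|G_a\|_2^2}{\|G\|_2^2}\Big)^{1/2},\qquad h_a=G_a/v_a .
$$

Then $\|v\|^2=2$ and $\|h_a\|_2\le\|G\|_*$. On the unit circle, $\sum_a|h_a|^2\le q\|G\|_*^2$.

Draw $m_a$ independently and uniformly from $\{0,\dots,q-1\}$. Let column $a$ of the $2q\times q$ matrix $A$ be the coefficient vector of $\zeta^{m_a}h_a(\zeta)$. For all polynomials $h$ and $y$, Parseval's identity gives

$$
\sum_{m\in\mathbb Z}|\langle\zeta^mh,y\rangle|^2=\|hy\|_2^2 . \tag{7}
$$

Therefore $\sum_a\mathbb E|\langle\zeta^{m_a}h_a,y\rangle|^2\le\|G\|_*^2\|y\|_2^2$. By the Marcus–Spielman–Srivastava theorem (Fact 1), some choice of the shifts has $\|A\|\le2\|G\|_*$. For every choice,

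$$
G(z)=\sum_{j=0}^{2q-1}\sum_{a=0}^{q-1}z^{qj}A_{ja}\,z^{a-qm_a}v_a .
$$

This is a form with $u=(1,\dots,1)$, and its weight is $\sqrt{2q}\cdot2\|G\|_*\cdot\sqrt2$. ∎

Now let $g$ be a target of degree $K=\lfloor q^2/2\rfloor$. Apply Lemma 3 to $z^Kg$ and absorb $z^{-K}$ into $D$. By Lemma 2(a), some program $V$ of length two has $\langle1|V|1\rangle=g/(8\sqrt q)$.

Add an idle level $|0\rangle$ and prepare $(|0\rangle+V|1\rangle)/\sqrt2$. The observable $8\sqrt q\,(|0\rangle\langle1|+|1\rangle\langle0|)$ has expectation $g$ in this state, and its norm is at most $\sqrt d$. Lemma 1, together with (3) for small $d$, yields

$$
K_{\sqrt d}(L,d)\ge c\,d^2\qquad\text{for all }L\ge8 . \tag{8}
$$

### B. A small mean square permits constant weight

To remove the large observable we need forms of constant weight. They exist for bounded polynomials whose mean square is small.

**Lemma 4.** *Let $1\le k\le q$ be an integer. Every polynomial $G$ of degree at most $kq$ has a form of size $3q$ and weight*

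$$
C\big(\|G\|_\infty+\sqrt{k\ln q}\,\|G\|_2\big).
$$

*For $k=1$ the second term can be omitted.*

The proof is in Appendix B. It keeps $q$ columns and $q$ rows of the matrix of multiplication by $G$. This gives a form of the required weight for a random approximation to $G$. The approximation error is small in the norm (6), so Lemma 3 corrects it exactly.

### C. Limits of control

The first bound below is the parameter count of Ref. [1]. The second takes the norm of the observable into account.

**Theorem 1.** *For all $L\ge1$, $d\ge2$ and $R\ge1$, the degree $K=K_R(L,d)$ satisfies $K\le Ld^2$. Moreover, with $T=2L+1$ and any $s>0$,*

$$
(K+1)\,\ln\frac{d}{4.5\,R^2\,[(1+s)^T-1]}\ \le\ 2Td^2\ln\Big(1+\frac1s\Big). \tag{9}
$$

*In particular, if $d>8R^2$ then*

$$
K\le6Ld^2\,\frac{\ln(2L+2)}{\ln\big(d/(8R^2)\big)} . \tag{10}
$$

The proof, given in Appendix C, adds Gaussian noise to every entry of the trainable matrices. The noisy matrices carry a limited amount of information. Nevertheless, for $s=1/T$ they determine each output value to accuracy $O(R/\sqrt d)$. When $R\ll\sqrt d$, each freely chosen output value thus uses up many bits.

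For fixed $L$ and $R$, one can instead choose $s$ with $(1+s)^T-1=d/(13R^2)$. Then (9) gives

$$
K_R(L,d)=O\big(d^{\,2-1/(2L+1)}\big),
$$

which is below the parameter count by a power of $d$.

## III. Deep quantum models meet the parameter count

We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $d\ge2$ there is a Hamiltonian $H$ on $\mathbb C^d$, and for every $R\ge1$ an observable $M$ with $\|M\|\le R$, such that whenever*

$$
L\ \ge\ C\Big(1+\frac K{d^2}+\frac1R\sqrt{\frac{K\ln d}{d}}\Big), \tag{11}
$$

*every target of degree $K$ equals the model (2) for suitable unitaries $W^{(1)},\dots,W^{(L+1)}$. For $d\ge1440$ the Hamiltonian is (4). For $R=1$ the observable has eigenvalues $\pm1$.*

Appendix D contains the proof, which has three main ideas.

First, we produce a scaled-down version of the target with a single-qubit circuit of $O(K)$ layers. The rotation angles of this circuit can be chosen so that their squares sum to $O(1/R^2)$, however large $K$ is.

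Second, we cut the circuit into segments. Each segment has at most $q^2$ layers and, unless it is a single layer, carries only a small part of this sum. It is then close in mean square to a monomial matrix. It need not be close pointwise, but unitarity bounds the pointwise distance by two. These are the two hypotheses under which Lemma 4 gives constant weight.

Third, Lemma 2(b) implements each segment exactly with a constant number of layers. No error accumulates, and all unwanted frequencies cancel within each segment. The original scale is restored by the observable or, for $R$ close to one, by a final amplitude amplification.

Solving (11) for $K$, and using (3) when the result is below one, gives the lower bound in (1). Combined with Section II, this has the following consequences.

**Corollary.**

1. *There is an absolute constant $L_0$ such that $K_R(L,d)=\Theta(Ld^2)$ whenever $L\ge L_0$ and $R^2L\ge d\ln d$.*
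2. *If $K_R(L,d)\ge\epsilon Ld^2$ with $\epsilon>0$, then $d\le8R^2(2L+2)^{6/\epsilon}$.*
3. *For fixed $L\ge8$ and $d\to\infty$, one has $K_R(L,d)=\Omega(d^2)$ if and only if $R=\Omega(\sqrt d)$.*

*Proof.* Item 1 follows from (1), and item 2 from (10). Necessity in item 3 follows from item 2. For sufficiency, apply (8) in dimension $\min\{d,\lfloor R^2\rfloor\}$. ∎

## IV. Practical implications for quantum machine learning

The following observations all assume arbitrary trainable unitaries and a single input feature.

*1.* Width reduces depth quadratically. As long as $K\ge d^3\ln d$, the number of layers needed to control degree $K$ is $\Theta(K/d^2)$, whether or not the observable is bounded. Taking $d\approx(K/\ln K)^{1/3}$ gives a model with $O(K)$ parameters, a $\pm1$-valued observable and $O(K^{1/3}\ln^{2/3}K)$ layers. A single qubit needs order $K$ layers.

*2.* A simple encoding is enough. The degree of a model is at most $L$ times the spread of the eigenvalues of $H$. Meeting the parameter count therefore requires a spread of order at least $d^2$, and the spread of (4) has exactly this order. If $d$ is a power of two, the second factor of (4) is a sum of single-qubit $\sigma_z$ terms plus a constant. The encoding is then a two-local Ising Hamiltonian in which one qubit is coupled to all the others.

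*3.* Universality comes with a rate. By Jackson's theorem, a $2\pi$-periodic function that is $1$-Lipschitz and bounded by one is within $O(1/K)$ of a target of degree $K$. For $L\ge\max\{L_0,d\ln d\}$, our models therefore approximate it uniformly to error $O(1/(Ld^2))$. The observable is fixed and does not have to be trained.

*4.* Parameter counts overstate the control of shallow models. By item 2 of the Corollary and $K\le Ld^2$, a family that controls degree $K$ with $Ld^2=O(K)$ and bounded observables must have $K^{\Omega(1)}$ layers.

These statements concern what a model can represent. Our constants are large, and the proofs establish that suitable unitaries exist without showing that training finds them.

## V. Conclusion

The parameter count of Ref. [1] gives the correct order of the controllable degree for deep quantum models. It is attained exactly, by one explicit encoding gate and a fixed observable of norm one. At any fixed depth of at least eight it is attained precisely when the observable norm is of order $\sqrt d$ or more.

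We have not determined $K_R(L,d)$ throughout the range $R^2L<d\ln d$. For bounded $R$, our results place the depth at which the parameter count becomes attainable between $d^{\Omega(1)}$ and $O(d\ln d)$. It would be interesting to know whether $K_R(L,d)$ is at most $R^2L^2d$ up to logarithms, which would make Theorem 2 nearly optimal in that range too. The best constant in front of $Ld^2$ is also open. So is the case of several features, where the factorisation used in Appendix D is not available.

## Appendix A: Results quoted from the literature

**Fact 1** ([19], Theorem 1.4). Let the columns $y_a$ of a matrix $A$ be independent random vectors with finite support. Suppose that $\sum_a\mathbb E\,y_ay_a^\dagger\preceq\sigma I$ and that $\mathbb E\|y_a\|^2\le\epsilon$ for all $a$, where $\sigma,\epsilon>0$. Then $\|A\|\le\sqrt\sigma+\sqrt\epsilon$ with positive probability.

The published statement assumes $\sum_a\mathbb E\,y_ay_a^\dagger=I$. The version above follows by adding deterministic columns of squared norm at most $\epsilon$ and rescaling.

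**Fact 2** ([21], Theorem 5.1.1). Let $X_i$ be independent positive semidefinite $q\times q$ matrices with $\|X_i\|\le\epsilon$. Then

$$
\mathbb E\Big\|\sum_iX_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+\epsilon\ln q .
$$

**Fact 3** (amplitude amplification [17, 18]). Let $V$ be unitary and let $\Pi,\Pi'$ be projectors. Suppose that $\Pi'V\Pi=\sin\phi\cdot P$, where $P^\dagger P=\Pi$. With $Q=2\Pi-I$ and $Q'=2\Pi'-I$,

$$
\Pi'\,(VQV^\dagger Q')^r\,V\,\Pi=(-1)^r\sin\big((2r+1)\phi\big)\,P .
$$

If $V$ is a program and the projectors are constant, the amplified circuit is a program of the same width and $2r+1$ times the length.

**Fact 4** (Fejér–Riesz). A nonnegative trigonometric polynomial of degree at most $n$ equals $|a(z)|^2$ for some polynomial $a$ of degree at most $n$. If it is strictly positive, $a$ can be chosen with $a(0)>0$ and no zeros in the closed unit disc.

## Appendix B: Proof of Lemma 4

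Assume $G\neq0$.

*Step 1: choosing columns.* For $a=0,\dots,q-1$ let $\mu_a=a+qm_a$, with the $m_a$ independent and uniform in $\{0,\dots,k-1\}$. Let column $a$ of the $2kq\times q$ matrix $A$ be the coefficient vector of $z^{\mu_a}G(z)$. Each column has norm $\|G\|_2$. By (7),

$$
\sum_a\mathbb E|\langle z^{\mu_a}G,y\rangle|^2=\frac1k\sum_{\mu=0}^{kq-1}|\langle z^\mu G,y\rangle|^2\le\frac{\|G\|_\infty^2}{k}\|y\|_2^2 .
$$

Using Fact 1, we fix shifts for which

$$
\|A\|\le\|G\|_\infty/\sqrt k+\|G\|_2 . \tag{B1}
$$

Let $\rho_j$ be the norm of row $j$, and put $Y_j(z)=\sum_aA_{ja}z^{j-\mu_a}$. The entry $A_{ja}$ is the coefficient of $z^{j-\mu_a}$ in $G$. Thus $Y_j$ is a polynomial of degree at most $kq$, and

$$
G=\frac1q\sum_jY_j,\qquad\sum_j\rho_j^2=q\|G\|_2^2 . \tag{B2}
$$

For $k=1$, the first identity is already a form of size $2q$ and weight $\sqrt2\,\|A\|\le2\sqrt2\,\|G\|_\infty$. This proves the last sentence of the lemma.

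*Step 2: choosing rows.* Draw $j_1,\dots,j_q$ independently from the distribution

$$
p_j=\frac12\Big(\frac1{2kq}+\frac{\rho_j^2}{q\|G\|_2^2}\Big),\qquad0\le j<2kq,
$$

and define

$$
\tilde G=\frac1q\sum_{i=1}^q\frac{Y_{j_i}}{q\,p_{j_i}} .
$$

By (B2), $\mathbb E\tilde G=G$. We can write $\tilde G(z)=\sum_{i,a}u_iz^{j_i}\tilde A_{ia}z^{-\mu_a}v_a$ with

$$
u_i=(qp_{j_i})^{-1/2},\qquad\tilde A_{ia}=u_iA_{j_ia},\qquad v_a=1/q .
$$

Since $p_j\ge1/(4kq)$, we have $\|u\|\|v\|\le2\sqrt k$.

The matrix $\tilde A^\dagger\tilde A$ has mean $A^\dagger A$. It is a sum of $q$ independent positive matrices, of norms $\rho_{j_i}^2/(qp_{j_i})\le2\|G\|_2^2$. By Fact 2 and Markov's inequality, with probability at least $3/4$,

$$
\|\tilde A\|^2\le8\big(\|A\|^2+\|G\|_2^2\ln q\big). \tag{B3}
$$

On this event, (B1) shows that $\tilde G$ has a form of size $q$ and weight $C(\|G\|_\infty+\sqrt{k\ln q}\,\|G\|_2)$.

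*Step 3: correcting the error.* For a polynomial $F(z)=\sum_az^aF_a(z^q)$, write $\boldsymbol F(\zeta)=(F_a(\zeta))_a\in\mathbb C^q$. Then $\|F\|_*=\max_{|\zeta|=1}\|\boldsymbol F(\zeta)\|$.

For fixed $j$, the exponents $j-\mu_a$ are distinct modulo $q$. Each component of $\boldsymbol Y_j$ therefore has at most one term, and $\|\boldsymbol Y_j(\zeta)\|=\rho_j$ on the whole circle. The inequality of arithmetic and geometric means gives $p_j\ge\rho_j/(q\sqrt{2k}\,\|G\|_2)$, so

$$
\frac{\|\boldsymbol Y_j(\zeta)\|}{qp_j}\le\Lambda:=\sqrt{2k}\,\|G\|_2 .
$$

Let $E=G-\tilde G$ and fix $\zeta$. By independence, $\mathbb E\|\boldsymbol E(\zeta)\|^2\le\Lambda^2/q$. Changing one sample changes $\|\boldsymbol E(\zeta)\|$ by at most $2\Lambda/q$. McDiarmid's bounded differences inequality gives

$$
\Pr\big[\|\boldsymbol E(\zeta)\|>(1+t)\Lambda/\sqrt q\,\big]\le e^{-t^2/2}.
$$

The vector polynomial $\boldsymbol E$ has degree at most $k$. By Bernstein's inequality, applied to its inner products with unit vectors, its derivative along the circle has norm at most $k\|E\|_*$. Its maximum over $7k$ equally spaced points is therefore at least $(1-\pi/7)\|E\|_*\ge\|E\|_*/2$.

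Take $t=\sqrt{2\ln(28k)}$ and a union bound over these points. With probability at least $3/4$,

$$
\|E\|_*\le2(1+t)\Lambda/\sqrt q\le C\sqrt{\frac{k\ln q}{q}}\,\|G\|_2 . \tag{B4}
$$

Fix samples for which both (B3) and (B4) hold. Since $\deg E\le kq\le q^2$, Lemma 3 gives a form for $E$ of size $2q$ and weight $C\sqrt{k\ln q}\,\|G\|_2$. Adding the forms for $\tilde G$ and $E$ proves the lemma. All exponents used have modulus at most $2q^2\le w^2$. ∎

## Appendix C: Proof of Theorem 1

Fix a Hamiltonian that controls degree $K$, and absorb $W^{(L+1)}$ into $M$.

*The parameter count.* The model depends smoothly on the state $W^{(1)}|0\rangle$ up to phase, on $L-1$ unitaries and on the Hermitian matrix $M$. These range over a manifold of dimension $2d-2+Ld^2$.

The values of the targets at $2K+1$ equally spaced points fill a set with nonempty interior in $\mathbb R^{2K+1}$. A smooth image of a manifold of lower dimension has measure zero. Hence $2K+1\le Ld^2+2d-2$, which implies $K\le Ld^2$.

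*A random target.* Put $x_j=2\pi j/(K+1)$ for $j=0,\dots,K$, and

$$
\varphi(x)=\frac1{(K+1)^2}\Big|\sum_{n=0}^Ke^{inx}\Big|^2 .
$$

Then $\varphi\ge0$, $\sum_j\varphi(x-x_j)=1$ and $\varphi(x_i-x_j)=\delta_{ij}$. For each $y\in[-1,1]^{K+1}$, the function $\sum_jy_j\varphi(x-x_j)$ is therefore a target of degree $K$ that takes the value $y_j$ at $x_j$.

Let $y$ be uniform on this cube, and choose parameters that realise the corresponding target. The choice can be made measurable, because the parameters with $\|M\|\le R$ form a compact set on which the model is continuous. Written out, (2) reads

$$
y_j=R\,\langle0|X_T\,S_{T-1}\,X_{T-1}\cdots S_1\,X_1|0\rangle . \tag{C1}
$$

The $T=2L+1$ contractions $X_t$ are the $W^{(l)}$, the matrix $M/R$ and the $W^{(l)\dagger}$. They depend on $y$ but not on $j$. Each $S_t$ equals $S(x_j)$ or its inverse, and does not depend on $y$.

*Adding noise.* Let $\tilde X_t=X_t+N_t$, where all entries of all the $N_t$ are independent circular complex Gaussians of variance $s/d$. The $Td^2$ entries of the $X_t$ have average squared modulus at most $1/d$. The capacity formula for the Gaussian channel [23] bounds the mutual information:

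$$
I(y;\tilde X)\le Td^2\ln(1+1/s). \tag{C2}
$$

Let $\hat y_j$ be the real part of (C1) with $\tilde X_t$ in place of $X_t$. Expand the product according to the set of positions at which the noise is chosen. The empty set contributes $y_j$, and the terms for different sets are uncorrelated. A set of size $m\ge1$ contributes

$$
R\,\langle\chi|N_{t_m}B_{m-1}\cdots B_1N_{t_1}|\psi\rangle,
$$

with contractions $B_i$ and vectors $\chi,\psi$ of norm at most one.

For any fixed matrix $\varrho$ we have $\mathbb E\,N_t\varrho N_t^\dagger=(s/d)\operatorname{tr}(\varrho)\,I$. Also $\operatorname{tr}B_iB_i^\dagger\le d$. The second moment of the term is therefore at most $R^2(s/d)^md^{m-1}$. Summing over all nonempty sets,

$$
\mathbb E(\hat y_j-y_j)^2\le\Delta:=\frac{R^2}{d}\big[(1+s)^T-1\big].
$$

*Comparing information.* The differential entropy of $y$ is $(K+1)\ln2$. A Gaussian maximises entropy at a given second moment, so the entropy of $y$ conditioned on $\tilde X$ is at most $\frac{K+1}2\ln(2\pi e\Delta)$. Hence

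$$
I(y;\tilde X)\ge\frac{K+1}2\ln\frac2{\pi e\Delta}.
$$

Together with (C2) and $\pi e/2<4.5$, this proves (9). For (10), take $s=1/T$ and use $4.5(e-1)<8$ and $T\le3L$. ∎

## Appendix D: Proof of Theorem 2

For $d<1440$ the theorem follows from (3) by choosing $C$ large. For $d\ge1440$ we first prove the following statement about amplitudes.

**Proposition.** *Let $b$ be a polynomial of degree less than $N$ with $\|b\|_\infty\le\beta$, where $0<\beta\le1/2$. Then there is a program $V$ with $\langle2|V(z)|1\rangle=b(z)$, of width at most $28q$ and length at most*

$$
C\Big(1+\frac N{q^2}+\beta\sqrt{\frac{N\ln q}{q}}\Big).
$$

*Step 1: a qubit circuit with small rotations.* By Fact 4 there is a polynomial $a$ of degree less than $N$ such that $|a|^2+|b|^2=1$ on the circle, $a(0)>0$, and $a$ has no zeros in the closed disc. The function $\ln|a|$ is harmonic there, so

$$
-\ln a(0)\le-\tfrac12\ln(1-\beta^2)\le\beta^2 . \tag{D1}
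$$

Let $Z=\operatorname{diag}(1,z)$. We claim that every pair of polynomials of degree less than $N$, with $|a|^2+|b|^2=1$ on the circle and $a(0)>0$, can be written as

$$
\begin{pmatrix}a\\b\end{pmatrix}=B_1Z\,B_2Z\cdots B_NZ\begin{pmatrix}1\\0\end{pmatrix},\qquad B_j=\begin{pmatrix}\gamma_j&-\bar\sigma_j\\ \sigma_j&\gamma_j\end{pmatrix}\in SU(2), \tag{D2}
$$

with $\gamma_j>0$ and $\prod_j\gamma_j=a(0)$.

For $N=1$ this is immediate. For $N>1$, let the first column of $B_1$ be the normalisation of $(a(0),b(0))^T$. Then

$$
B_1^\dagger(a,b)^T=(a',zb')^T,\qquad a'(0)=a(0)/\gamma_1>0,\qquad \deg b'\le N-2 .
$$

The coefficient of $z^{N-1}$ in $|a'|^2+|b'|^2=1$ is $a'(0)$ times the coefficient of $z^{N-1}$ in $a'$. It must vanish, so $\deg a'\le N-2$. The claim follows by induction.

Put $\eta_j=-\ln\gamma_j\ge0$. By (D1),

$$
\sum_j\eta_j\le\beta^2 . \tag{D3}
$$

*Step 2: segments are close to monomial matrices.* Let $I$ be an interval of $m$ indices, and let $P_I=\prod_{j\in I}B_jZ$ in the order of (D2). This matrix is unitary on the circle, and its entries have degree at most $m$.

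The constant coefficient of its $(1,1)$ entry is $\prod_{j\in I}\gamma_j$. The coefficient of $z^m$ in its $(2,2)$ entry has the same value. For the Frobenius norm this gives

$$
\frac1{2\pi}\int_0^{2\pi}\|P_I-Z^m\|_F^2\,dx=4-4\prod_{j\in I}\gamma_j\le4\sum_{j\in I}\eta_j . \tag{D4}
$$

*Step 3: compressing a segment.* Fix an integer $1\le k\le q$. Set $\tau=1/(k\ln q)$ if $k\ge2$, and $\tau=\infty$ if $k=1$. Call an interval $I$ *admissible* if it is a single index, or if

$$
|I|\le kq\qquad\text{and}\qquad\sum_{j\in I}\eta_j\le\tau .
$$

For a single index, $P_I$ is itself a program of length one. Otherwise, each entry $G$ of $P_I-Z^m$ has degree at most $kq$ and satisfies $\|G\|_\infty\le2$. By (D4) it also satisfies $\|G\|_2\le2\sqrt\tau$. Lemma 4 gives a form for $G$ of size $3q$ and weight $C$.

Adding back the entries of $Z^m$ raises size and weight by at most one. By Lemma 2(b), $P_I$ is the upper block of a block diagonal program of length $O(1)$ and width $8(3q+1)+4\le28q$.

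Now partition $\{1,\dots,N\}$ into admissible intervals and multiply the corresponding programs, padded to a common width. The upper block of the result is the matrix product in (D2), whose $(2,1)$ entry is $b$.

*Step 4: counting segments.* Choose the intervals from left to right, each as long as possible. Consider one that is not the last and has fewer than $kq$ indices. The $\eta_j$ in it, together with the next one, must sum to more than $\tau$. Each $\eta_j$ occurs in at most two such sums. By (D3), the number of intervals is at most

$$
1+\frac N{kq}+\frac{2\beta^2}{\tau}. \tag{D5}
$$

Put

$$
\kappa=\sqrt{\frac{N}{\beta^2q\ln q}},\qquad\xi=\beta\sqrt{\frac{N\ln q}{q}},
$$

so that $N/q=\kappa\xi$ and $\beta^2\kappa\ln q=\xi$.

If $\kappa<2$, take $k=1$. Then (D5) is at most $1+2\xi$.

If $\kappa\ge2$, take $k=\min\{q,\lfloor\kappa\rfloor\}$. Then $N/(kq)\le N/q^2+2\xi$ and $2\beta^2/\tau\le2\xi$.

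In both cases there are $O(1+N/q^2+\xi)$ intervals, which proves the proposition. ∎

*Proof of Theorem 2.* Let $g$ be a target of degree $K$.

Suppose first that $R\ge2$. Apply the proposition to $b=z^Kg/R$, with $N=2K+1$ and $\beta=1/R$. Add one level $|0\rangle$ and multiply it by $z^K$, which takes $\lceil K/w^2\rceil$ further monomial matrices. This prepares the state

$$
\frac{z^K|0\rangle+V(z)|1\rangle}{\sqrt2}.
$$

The observable $M=R\,(|0\rangle\langle2|+|2\rangle\langle0|)$ has norm $R$, and its expectation is $R\operatorname{Re}(z^{-K}b)=g$.

Suppose next that $1\le R<2$. By Fact 4 there are polynomials $g_\pm$ of degree at most $K$ with $|g_\pm|^2=(1\pm g)/2$. Put $\beta=\sqrt2\sin(\pi/10)$, which is less than $1/2$ and hence less than $1/R$. Apply the proposition to $\beta g_\pm$ to obtain programs $V_\pm$.

Run $V_+\oplus V_-$ on $(|1_+\rangle+|1_-\rangle)/\sqrt2$. The projection of the result onto the span of $|2_+\rangle$ and $|2_-\rangle$ is

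$$
\sin(\pi/10)\,\big(g_+|2_+\rangle+g_-|2_-\rangle\big).
$$

The vector in brackets has norm one for every $x$. Fact 3 with $r=2$ therefore prepares it exactly, with five times the length. The observable $M=I-2|2_-\rangle\langle2_-|$ has eigenvalues $\pm1$, and its expectation is $|g_+|^2-|g_-|^2=g$.

In both cases $M$ does not depend on the target, and the program has width at most $56q\le w$. Since $q$ is of order $d$, its length is

$$
O\Big(1+\frac K{d^2}+\frac1R\sqrt{\frac{K\ln d}{d}}\Big).
$$

Lemma 1 implements it with the Hamiltonian (4) and any number of layers satisfying (11). ∎
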